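# A Short Proof of the Minimum Cost Flow Duality for Approximated MLC Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multileaf collimator (MLC) with an interleaf collision constraint has to deliver, within a given time, a matrix that respects entrywise bounds and is as close as possible to a given fluence matrix in the $\ell_1$-norm. Kalinowski showed that this problem, for feasible instances with integer data, is dual to a minimum cost flow problem. We prove this for the same network without linear programming, using a counting argument, one inequality and one shortest path computation. We also show that the successive shortest path algorithm solves such an instance of size $m\times n$ with $O((mn)^2\log(mn))$ arithmetic operations.

**Keywords:** intensity modulated radiation therapy, multileaf collimator, minimum cost flows, min–max theorem

## 1 Introduction

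In intensity modulated radiation therapy, the beam is shaped by a multileaf collimator (MLC). The field is divided into rows, each of which can be partly blocked by a leaf from the left and a leaf from the right. Several leaf configurations are irradiated in turn, and their fluences add up. Many collimators have an interleaf collision constraint (ICC), which forbids a leaf to pass the opposite leaf of a neighbouring row. Efficient algorithms deliver a given fluence matrix $A$ in minimum time under this constraint [3, 7, 10, 13].

Time can be saved by delivering a matrix close to $A$ instead. Engel and Kiesel [6] studied this for independent rows, and Engelbeen, Fiorini and Kiesel [8] solved a related single row problem by minimum cost flows. With the ICC, Kalinowski and Kiesel [12] found the shortest delivery time that is possible within given entrywise bounds. Kalinowski [11] then proved that minimizing the distance to $A$ for a given delivery time is dual to a minimum cost flow problem.

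His proof, the only one known to us, starts from a linear program with ten families of constraints. It converts solutions of this program into leaf positions case by case, computes the dual program **TC-Dual**, and recognizes the dual as a flow problem. The way back from a flow to an integral optimal approximation relies on LP duality and on quoted network flow theory.

The present paper compares approximations and flows directly. Leaf positions and node labels are obtained from each other by counting. A single inequality then bounds the distance to $A$ in terms of any flow, and shortest paths make it tight. No program has to be dualized, and no duality or integrality theorem is invoked.

The network, the counts $L_{ij},R_{ij}$ and the use of a left-to-right sweep of the leaves are taken from [11]. Sweeps go back at least to Bortfeld et al. [4]. For exact decomposition, leaf counts appear in [3] and node potentials in [7]. Using residual distances as potentials is a classical technique [2, Chapter 9], which we carry out in full. Our contribution is the shorter route through these ingredients, a small correction to the rule in [11] for recovering the approximation, and a bound on the number of augmenting paths.

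Section 2 defines the problem. Section 3 proves the theorem and ends with an example and the running time. Section 4 compares the two proofs.

## 2 Problem formulation

We write $[k]=\{1,\dots,k\}$. Row indices $h,i$ range over $[m]$, the column index $j$ ranges over $[n]$, and a pair $(i,j)$ is called a *bixel*. An instance consists of an integer $\tilde c\ge 0$ and integer $m\times n$ matrices $\underline A,A,\overline A$ with $0\le\underline a_{ij}\le a_{ij}\le\overline a_{ij}$.

**Definition 1** (Feasible approximation). An integer matrix $B$ is a *feasible approximation* if $\underline a_{ij}\le b_{ij}\le\overline a_{ij}$ for all bixels. Its *total change* is $TC(B)=\sum_{i,j}|b_{ij}-a_{ij}|$.

**Definition 2** (Shape matrix). Let $l_i,r_i$ ($i\in[m]$) be integers with

$$l_i<r_h\qquad\text{whenever }|h-i|\le 1. \tag{1}$$

The *shape matrix* with these leaf positions has entry $1$ at $(i,j)$ if $l_i<j<r_i$, and entry $0$ otherwise.

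For $h=i\pm1$, condition (1) is the ICC. The case $h=i$ is not listed in [11], but it excludes no matrix: if $l_i\ge r_i$, then lowering $l_i$ to $r_i-1$ keeps row $i$ zero and preserves the ICC.

**Definition 3** (Deliverable matrix). A feasible approximation is *deliverable* if it is a sum of at most $\tilde c$ shape matrices, repetitions allowed. Such a sum is a *shape matrix decomposition*, and its number of terms is the *delivery time*.

**Approx-MinTC.** Find a deliverable matrix of minimum total change, together with a decomposition of delivery time at most $\tilde c$.

As in [11], we assume that the instance is *feasible*, meaning that some deliverable matrix exists.

## 3 A direct solution of the problem Approx-MinTC

The network $N$ of [11] has a source $Q$, a sink $S$, and two nodes $(i,j,0)$ and $(i,j,1)$ for every bixel. Its arcs are listed in Table 1. A *flow* is a real function $\phi$ on the arcs with $0\le\phi(e)\le\operatorname{cap}(e)$ that is conserved at all nodes except $Q$ and $S$. Its value is not prescribed, and its cost is $\operatorname{cost}(\phi)=\sum_e\phi(e)\operatorname{cost}(e)$.

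A *labelling* is an integer function $\pi$ on the nodes with $\pi(Q)=\pi(S)=0$. It defines matrices $R$, $L$ and $B=L-R$ by $R_{ij}=\pi(i,j,0)$ and $L_{ij}=\pi(i,j,1)$. The *slack* of an arc $e$ from $x$ to $x'$ is

$$\sigma(e)=\operatorname{cost}(e)+\pi(x')-\pi(x).$$

| arc | from | to | cost | capacity | slack |
|---|---|---|---|---|---|
| $\beta_{i0}$ | $Q$ | $(i,1,0)$ | $0$ | $\infty$ | $R_{i1}$ |
| $\beta_{ij}$ | $(i,j,0)$ | $(i,j+1,0)$ | $0$ | $\infty$ | $R_{i,j+1}-R_{ij}$ |
| $\alpha_{ij}$ | $(i,j,1)$ | $(i,j+1,1)$ | $0$ | $\infty$ | $L_{i,j+1}-L_{ij}$ |
| $\alpha_{in}$ | $(i,n,1)$ | $S$ | $\tilde c$ | $\infty$ | $\tilde c-L_{in}$ |
| $u_{ij}$ | $(i+1,j,0)$ | $(i,j,1)$ | $0$ | $\infty$ | $L_{ij}-R_{i+1,j}$ |
| $v_{ij}$ | $(i-1,j,0)$ | $(i,j,1)$ | $0$ | $\infty$ | $L_{ij}-R_{i-1,j}$ |
| $z_{ij}$ | $(i,j,0)$ | $(i,j,1)$ | $-\underline a_{ij}$ | $\infty$ | $b_{ij}-\underline a_{ij}$ |
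| $y_{ij}$ | $(i,j,1)$ | $(i,j,0)$ | $\overline a_{ij}$ | $\infty$ | $\overline a_{ij}-b_{ij}$ |
| $q_{ij}$ | $(i,j,0)$ | $(i,j,1)$ | $-a_{ij}$ | $1$ | $b_{ij}-a_{ij}$ |
| $p_{ij}$ | $(i,j,1)$ | $(i,j,0)$ | $a_{ij}$ | $1$ | $a_{ij}-b_{ij}$ |

Table 1: The network $N$. An arc is present whenever both of its ends exist.

Call $\pi$ *admissible* if every arc of infinite capacity has nonnegative slack. By the last column of the table, this means that $B$ is a feasible approximation, the rows of $L$ and $R$ are nondecreasing, and

$$0\le R_{hj}\le L_{ij}\le\tilde c\qquad\text{whenever }|h-i|\le1. \tag{2}$$

(For $h=i$ the middle inequality comes from $b_{ij}\ge\underline a_{ij}\ge0$.)

**Step 1: The deliverable matrices are exactly the matrices $L-R$ of admissible labellings.** Given a deliverable matrix, let $l_i^{(t)},r_i^{(t)}$ be the leaf positions of its $t$-th summand, and put

$$L_{ij}=\bigl|\{t: l_i^{(t)}<j\}\bigr|,\qquad R_{ij}=\bigl|\{t:r_i^{(t)}\le j\}\bigr|.$$

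These numbers lie between $0$ and $\tilde c$ and are nondecreasing in $j$. By (1), $r_h^{(t)}\le j$ implies $l_i^{(t)}<j$ when $|h-i|\le 1$. This gives (2). For $h=i$ it also shows that $L_{ij}-R_{ij}$ counts the $t$ with $l_i^{(t)}<j<r_i^{(t)}$, so $L-R$ is the given matrix.

Conversely, given an admissible labelling, count in the other direction:

$$l_i^{(t)}=\bigl|\{j:L_{ij}<t\}\bigr|,\qquad r_i^{(t)}=1+\bigl|\{j:R_{ij}<t\}\bigr|\qquad(t\in[\tilde c]). \tag{3}$$

By (2), $L_{ij}<t$ implies $R_{hj}<t$ when $|h-i|\le1$. This gives (1). Since the rows are nondecreasing, $l_i^{(t)}<j<r_i^{(t)}$ is equivalent to $R_{ij}<t\le L_{ij}$, which holds for exactly $L_{ij}-R_{ij}$ values $t\in[\tilde c]$. So the $\tilde c$ shape matrices given by (3) add up to $L-R$.

**Step 2: Every flow gives a lower bound.** Let $\phi$ be a flow and $\pi$ an admissible labelling. Then

$$\operatorname{cost}(\phi)=\sum_e\phi(e)\sigma(e)\ \ge\sum_{e:\,\sigma(e)<0}\sigma(e)=-TC(B). \tag{4}$$

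The first equality holds because each label is multiplied by the net inflow of its node, and at every node one of these two factors is zero. The rest holds because only the arcs $q_{ij}$ and $p_{ij}$ can have negative slack, and these have capacity $1$ and slacks $\pm(b_{ij}-a_{ij})$.

**Step 3: The bound is attained.** The instance is feasible, so Steps 1 and 2 bound the costs of all flows from below. Integral flows have integer costs, so there is a cheapest integral flow $\phi$.

Form a digraph $N_\phi$ as follows. For every arc $e$ of $N$, take a copy of length $\operatorname{cost}(e)$ if $\phi(e)<\operatorname{cap}(e)$, and a reversed copy of length $-\operatorname{cost}(e)$ if $\phi(e)>0$. Then merge $Q$ and $S$ into one node.

No cycle of $N_\phi$ has negative length, since sending one unit around it would give a cheaper integral flow. Every node can be reached from $Q$ along $\beta$- and $z$-arcs. Hence

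$$\pi(x)=-\operatorname{dist}_{N_\phi}(Q,x) \tag{5}$$

is a labelling. The triangle inequality for the two kinds of arcs of $N_\phi$ reads

$$\phi(e)<\operatorname{cap}(e)\ \Longrightarrow\ \sigma(e)\ge0,\qquad\qquad \phi(e)>0\ \Longrightarrow\ \sigma(e)\le0 .$$

By the first implication, $\pi$ is admissible and $\phi(e)=1$ whenever $\sigma(e)<0$. By the second, $\phi(e)=0$ whenever $\sigma(e)>0$. So (4) holds with equality. As (4) applies to every flow and every deliverable matrix, both $\phi$ and $B$ are optimal. This completes the proof of the duality.

**The program TC-Dual.** The numbered theorem of [11] is phrased in terms of the following program, which we have not needed so far. It has a nonnegative variable for each arc of Table 1, carrying the name of that arc. Names without an arc stand for $0$. The program maximizes

$$\sum_{i,j}\bigl(a_{ij}q_{ij}-a_{ij}p_{ij}+\underline a_{ij}z_{ij}-\overline a_{ij}y_{ij}\bigr)-\tilde c\sum_i\alpha_{in}$$

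subject to the following constraints for every bixel:

$$\begin{aligned}
\alpha_{i,j-1}+u_{ij}+v_{ij}+z_{ij}+q_{ij}&=\alpha_{ij}+y_{ij}+p_{ij},\\
\beta_{i,j-1}+y_{ij}+p_{ij}&=\beta_{ij}+u_{i-1,j}+v_{i+1,j}+z_{ij}+q_{ij},\\
p_{ij}+q_{ij}&\le1.
\end{aligned}$$

The equations express conservation at $(i,j,1)$ and $(i,j,0)$. Every solution is therefore a flow, and its objective value is minus its cost. Conversely, given a flow, subtract $\min\{p_{ij},q_{ij}\}$ from both $p_{ij}$ and $q_{ij}$, as in [11]. This preserves conservation and cost, and afterwards $p_{ij}+q_{ij}\le1$. All parts of the following statement are now established.

**Theorem 1** (Kalinowski [11]). *For every feasible instance of **Approx-MinTC** with integer data,*

$$\min\{TC(B): B\text{ deliverable}\}=-\min\{\operatorname{cost}(\phi):\phi\text{ a flow in }N\}.$$

*The minimum cost is attained by an integral flow. For every such flow, the labelling (5) gives an optimal approximation $B=L-R$, and (3) gives a decomposition of $B$ into $\tilde c$ shape matrices. Moreover, **TC-Dual** is equivalent to the minimum cost $Q$–$S$-flow problem in $N$.*

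The recovery rule stated in [11] measures distances without merging $Q$ and $S$. The following example illustrates the theorem and shows that the merging cannot be omitted.

**Example 1.** Let

$$A=\overline A=\begin{pmatrix}2&0&0\\0&0&2\end{pmatrix},\qquad \underline A=0,\qquad \tilde c=3.$$

The unit flow along the arcs $\beta_{10},q_{11},\alpha_{11},p_{12},v_{22},p_{22},\beta_{22},q_{23},\alpha_{23}$ has cost $-2-2+3=-1$. From (5) and (3) we get

$$L=\begin{pmatrix}1&1&1\\0&1&3\end{pmatrix},\qquad R=\begin{pmatrix}0&1&1\\0&1&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0&0\\0&0&0\end{pmatrix}+2\begin{pmatrix}0&0&0\\0&0&1\end{pmatrix}.$$

Since $TC(B)=1$, both the flow and $B$ are optimal. If $Q$ and $S$ are kept apart, all nodes other than $S$ have residual distance $0$ from $Q$. The result is then the zero matrix, whose total change is $4$.

**Running time.** Here, and only here, we quote two standard facts.

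- An integral flow of value $k$ is a sum of $k$ unit flows along source–sink paths and some unit flows along cycles [2, Section 3.5].
- Suppose a network has integer or infinite capacities and no negative cycle. Starting from $\phi_0=0$, repeatedly send one unit along a shortest residual source–sink path, as long as there is one. The $k$-th flow $\phi_k$ is then cheapest among the flows of value $k$. After one initial Bellman–Ford computation, each step takes one run of Dijkstra's algorithm ([5], [2, Section 9.7]).

The network $N$ has no negative cycle. Indeed, no arc leads to an earlier column, so a simple cycle stays in one column. An arc of negative cost leads from some $(i,j,0)$ to $(i,j,1)$ and costs at least $-a_{ij}$. The cycle must then return at once to $(i,j,0)$, at a cost of at least $a_{ij}$. Since $N$ also has a $Q$–$S$-path of infinite capacity, $\phi_k$ is defined for all $k$.

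Suppose that $\operatorname{cost}(\phi_k)<\operatorname{cost}(\phi_{k-1})$. Each of the $k$ paths of $\phi_k$ has negative cost, because otherwise deleting it would leave a flow of value $k-1$ cheaper than $\phi_{k-1}$. Fix an admissible labelling. The cost of a $Q$–$S$-path equals the sum of its slacks, so each of the $k$ paths contains an arc of negative slack. There is at most one such arc per bixel, and its capacity is $1$. Thus $k\le mn$.

It follows that the cheapest of $\phi_0,\dots,\phi_{mn}$ is optimal. The network has $2mn+2$ nodes and $8mn-2n$ arcs, so these flows are found with $O((mn)^2\log(mn))$ arithmetic operations. One more Bellman–Ford computation gives (5). The positions (3) change only when $t$ passes an entry of $L$ or $R$, so the decomposition can be listed as at most $2mn+1$ shape matrices with multiplicities, within the same bound. The bound given in [11], which relies on Orlin's strongly polynomial algorithm [14], is $O((mn)^2\log^2(mn))$.

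## 4 Summary and discussion

Steps 1–3 prove the duality between **Approx-MinTC** and minimum cost flows in $N$ from the definitions. They shorten the argument of [11] in three places.

1. The linear program, its deviation variables and its dualization are replaced by the inequality (4).
2. The piecewise definition of the leaf positions and the case analysis for the ICC are replaced by the counts (3), which need no special treatment of closed rows or of the boundary.
3. Strong duality, integrality and the recovery of an optimal approximation all come from the one labelling (5).

Step 1 has a scheduling interpretation. Bixel $(i,j)$ is a job that runs from time $R_{ij}$ to time $L_{ij}$, and $\tilde c$ is a deadline. In this form the problem is a close relative of Fulkerson's project cost problem [9], and it belongs to the class of convex cost dual network flow problems studied in [1]. We have used the results of neither paper.

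As in Fulkerson's setting, one computation covers all deadlines. A change of $\tilde c$ shifts the costs of all flows of value $k$ by the same amount, so $g_k=k\tilde c-\operatorname{cost}(\phi_k)$ does not depend on $\tilde c$. For every integer $\tilde c$ for which the instance is feasible, the minimum total change is therefore $\max_{0\le k\le mn}(g_k-k\tilde c)$.
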